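# Conservatism of Participation Factors in Multistage Robust Unit Commitment With Interval Uncertainty: A Sharp Factor of Two on a Single Bus and Bounds for Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Affinely adjustable unit commitment lets each generator respond only to the current forecasting error, through a participation factor. This paper determines how much security that restriction can lose against the best nonanticipative dispatch. We assume that net loads range over a box, commitment is fixed in advance, and there is no storage. We also assume that the ramp window of each unit does not shrink over time, as with constant ramp rates. On a single bus, if any nonanticipative policy secures a box, then participation factors secure the concentric box of half the width, for every fleet, horizon and forecast. The constant 1/2 is best possible, even for affine policies that use the whole history. On radial networks and zonal transport networks, nodal participation factors secure the fraction $2\sqrt3-3>0.464$. On a DC network with a cycle through three or more buses, no positive fraction can be guaranteed with exact line limits. With a scalar error per period, however, the fraction 1/2 holds on every DC network up to an explicit overload that does not grow with the horizon. An additive bound on worst-case convex costs accompanies the guarantees.**

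***Index Terms*—Affine policy, multistage robust optimization, nonanticipativity, participation factors, ramping, unit commitment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $b,\ l,\ i,\ t$ | Indices of buses, lines, units and periods $1,\dots,T$. |
| $\mathcal G_b$ | Units located at bus $b$. |
| $L_{it}\le U_{it}$ | Output limits. |
| $RU_{it},\ RD_{it}$ | Ramp limits between periods $t-1$ and $t$. |
| $\Gamma_{it}$ | Ramp window $RU_{it}+RD_{it}\ge0$. |
| $\underline C_{lt}\le\overline C_{lt}$ | Flow limits. |
| $K_l^b$ | Shift factor of bus $b$ on line $l$. |
| $p_{it},\ f_{lt}$ | Unit output and line flow. The values $p_{i0}$ are given. |
| $(Nf_t)_b$ | Net flow into bus $b$. |
| $d_{bt},\ \hat d_{bt},\ \delta_{bt}$ | Net load, and the center and radius of its interval. |
| $x^+,\ x^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$. |
| $I_{\mathcal E}$ | Indicator of event $\mathcal E$. |

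## I. INTRODUCTION

Unit commitment (UC) must leave the operator able to follow a net load that is revealed one period at a time. Ramp limits make this a multistage problem with one state variable per generator. A widely used simplification gives each unit a set point and a participation factor, so that its output depends only on the current forecasting error [1]–[4]. This special affine policy [5] matches automatic generation control and yields a compact mixed integer linear program (MILP).

The data-driven model of Duan, Jiang, Fang and Liu [1] owes much of its scalability to this policy. It derives one error interval per period from a confidence band and secures the product of these intervals. Its authors list the conservatism of the policy as a limitation. They measure a cost gap of 0.08% on one test system by redeploying the reserves that the policy has already allocated. A general dispatch can also reposition slow units in response to past errors. How much additional uncertainty this can absorb is the question studied here.

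The evidence on this question is mostly numerical. Lorca *et al.* [3] and Lorca and Sun [4] report good performance of simplified affine policies in multistage robust UC. Reference [6] compares causal affine recourse with a fully adaptive model on selected cases. Safe dispatch sets [7] characterize multistage feasibility but are difficult to compute in general. Time-decoupled output boxes [8], [9] give a tractable sufficient condition. Reference [10] uses proportional and affine allocations as upper bounds on procurement costs and solves special cases exactly.

The general theory does not settle the question either. Affine policies are optimal for a class of problems with a scalar state, but this can fail in higher dimensions [11]. Symmetry-based bounds [12] and the $O(\sqrt m)$ bounds for $m$ uncertain parameters [13], [14] concern covering problems, where a solution can be scaled up. Balance equations and two-sided limits rule out such scaling.

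We ask three things of a guarantee.

1) *Benchmark:* It should compare against every nonanticipative policy, with no slack assumed in the output or ramp limits.
2) *Scalability:* It should not deteriorate with the number of units, buses or periods.
3) *Sharpness:* Its constants and assumptions should be tested by examples.

This paper gives such a guarantee for box uncertainty and units with nonshrinking ramp windows, without storage. To our knowledge, it is the first constant-factor guarantee for participation factors against fully adaptive dispatch with ramp limits and arbitrary time-varying forecasts and output limits. The results are the following.

1) On a single bus, participation factors secure half of any box that a nonanticipative policy secures. On radial and transport networks, nodal factors secure the fraction $2\sqrt3-3$ (Theorem 1).
2) The same policy meets every convex Lipschitz requirement on outputs that the benchmark meets, up to an additive term proportional to the reserve held. This covers fuel costs and, for a scalar error, line flows on meshed networks (Corollaries 1 and 2).
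3) No affine policy, whatever its memory, can guarantee more than one half (Theorem 2).
4) With exact line limits, memoryless policies have no guarantee on any DC network with a cycle through three or more buses (Theorem 3).

The proof turns a dual certificate against participation factors into a random load process that defeats every policy. Adapted multipliers are classical [15], and dual decision rules have been used to bound the loss of affine policies instance by instance [16]. The new element is a pair of explicit price processes that work for all units at once.

Section II defines the policies, and Section III establishes the guarantees. Section IV gives the extremal examples. Section V discusses the limitations. The price processes are constructed in the appendices.

## II. DISPATCH POLICIES AND OPERATING ENVELOPES

### A. Feasible Set

Fix a commitment schedule. All data are finite. In every period the dispatch must satisfy

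$$L_{it}\le p_{it}\le U_{it}\tag{1a}$$
$$-RD_{it}\le p_{it}-p_{i,t-1}\le RU_{it}\tag{1b}$$
$$\sum_{i\in\mathcal G_b}p_{it}+(Nf_t)_b=d_{bt}\tag{1c}$$
$$\underline C_{lt}\le f_{lt}\le\overline C_{lt}.\tag{1d}$$

We call (1c) and (1d) a *transport network*. On a radial network they coincide with the DC power flow model. On a general graph they describe zones joined by transfer limits. A single bus is the case with no lines.

For $\theta\ge0$, let

$$\mathcal D(\theta)=\{d:\ |d_{bt}-\hat d_{bt}|\le\theta\delta_{bt}\ \ \forall b,t\}.\tag{2}$$

A *nonanticipative policy* specifies $(p_t,f_t)$ as an arbitrary function of $d_1,\dots,d_t$. It *secures* $\mathcal D(\theta)$ if (1) holds for every $d\in\mathcal D(\theta)$. A *participation-factor (PF) policy* has the form

$$p_{it}=x_{it}+\sum_b a_{it}^b(d_{bt}-\hat d_{bt}),\qquad a_{it}^b\ge0,\quad\sum_i a_{it}^b=1,\tag{3}$$

with flows affine in $d_t$. With one uncertain load per period, this is the policy of [1].

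*Assumption 1:* $\Gamma_{it}\le\Gamma_{i,t+1}$ for every unit $i$ and every $t<T$.

*Remark 1:* Consider a standard unit with constant data $L,U,RU,RD$ and start-up ramp limit $\overline{RU}$. Treat each of its uninterrupted runs as a separate unit. The permitted increments of a run are $\{0\}$ before start-up, $[L,\min\{U,\overline{RU}\}]$ at start-up, and $[-RD,RU]$ while running. The shut-down ramp limit is an output limit in the last running period. Afterwards the output is fixed at zero, and the window may be taken arbitrarily wide. Assumption 1 therefore holds for every commitment schedule whenever $\min\{U,\overline{RU}\}-L\le RU+RD$.

### B. Operating Envelopes

An *envelope of level $\theta$* is a solution of the following system, where $\underline p_{i0}=\overline p_{i0}=p_{i0}$:

$$L_{it}\le\underline p_{it}\le\overline p_{it}\le U_{it}\tag{4a}$$
$$\overline p_{it}-\underline p_{i,t-1}\le RU_{it},\qquad\overline p_{i,t-1}-\underline p_{it}\le RD_{it}\tag{4b}$$
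$$\sum_{i\in\mathcal G_b}\overline p_{it}+(N\overline f_t)_b=\hat d_{bt}+\theta\delta_{bt}\tag{4c}$$
$$\sum_{i\in\mathcal G_b}\underline p_{it}+(N\underline f_t)_b=\hat d_{bt}-\theta\delta_{bt}\tag{4d}$$
$$\overline f_{lt},\ \underline f_{lt}\in[\underline C_{lt},\overline C_{lt}].\tag{4e}$$

Constraints (4a) and (4b) are those of [1], [8], [9].

*Lemma 1:* A PF policy securing $\mathcal D(\theta)$ exists if and only if (4) is feasible. Every solution of (4) yields such a policy with outputs in $[\underline p,\overline p]$.

*Proof:* Evaluating a PF policy at the highest and the lowest loads gives a solution of (4).

Conversely, fix $t$. Add a source node and, for each unit, an arc from the source to its bus carrying $\overline p_{it}-\underline p_{it}$. Let each line carry $\overline f_{lt}-\underline f_{lt}$, and orient it so that this amount is nonnegative. The resulting flow delivers $2\theta\delta_{bt}$ to bus $b$. By flow decomposition [17], it is a sum of nonnegative flows on directed cycles and on directed paths from the source to the buses.

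Start from $(\underline p_t,\underline f_t)$. For each bus $b$ with $\theta\delta_{bt}>0$, add the paths ending at $b$, scaled by $(d_{bt}-\hat d_{bt}+\theta\delta_{bt})/(2\theta\delta_{bt})\in[0,1]$. The result satisfies (1c) and has the form (3), with arbitrary factors for the remaining buses. Every output and flow stays between its two envelope values, so the rest of (1) holds. ■

## III. CONSERVATISM OF PARTICIPATION FACTORS

### A. Security Guarantee

**Theorem 1:** Let Assumption 1 hold, and let a nonanticipative policy secure $\mathcal D(1)$. Let $\mathcal X$ be the convex hull of its output trajectories at the vertices of $\mathcal D(1)$. Put $\theta=1/2$ for a single bus and $\theta=2\sqrt3-3$ for a general transport network. Then there are an envelope of level $\theta$ and a trajectory $x^*\in\mathcal X$ such that

$$\underline p\le x^*\le\overline p.\tag{5}$$

In particular, a PF policy secures $\mathcal D(\theta)$ with the same commitment and the same output, ramp and line limits.

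The radii $\delta_{bt}$ are arbitrary. Maximizing $\theta$ subject to (4) is therefore a linear program that approximates the largest securable multiple of a box. The factor is $2$ on a single bus and $1+2/\sqrt3<2.155$ on a transport network.

We prove the theorem by contradiction in the next two subsections.

### B. Dual Certificate

Suppose that (4) and (5) have no solution with $x^*\in\mathcal X$. Apply Farkas' lemma, keeping $x^*$ and the flows in their polytopes. The multipliers are:

- $\overline\kappa,\underline\kappa\ge0$ for $\overline p\le U$ and $L\le\underline p$;
- $\overline\mu,\underline\mu\ge0$ for the two inequalities in (4b), with value zero at $T+1$;
- $\overline\rho,\underline\rho\ge0$ for $x^*\le\overline p$ and $\underline p\le x^*$;
- real $u$ for the right side minus the left side of (4c), and real $v$ for the left side minus the right side of (4d).

The weighted sum of the constraint functions is positive for all real $\overline p,\underline p$, all $x^*\in\mathcal X$ and all flows satisfying (4e). The coefficients of $\overline p$ and $\underline p$ must therefore vanish. For $i\in\mathcal G_b$, this gives

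$$u_{bt}+\overline\rho_{it}=\overline\kappa_{it}+\overline\mu_{it}+\underline\mu_{i,t+1}\tag{6a}$$
$$v_{bt}+\underline\rho_{it}=\underline\kappa_{it}+\underline\mu_{it}+\overline\mu_{i,t+1}.\tag{6b}$$

Put $c=\underline\rho-\overline\rho$, $\mu=\overline\mu-\underline\mu$ and $\lambda=u-v$. Let $H_{lt}(y)=\max\{y\underline C_{lt},y\overline C_{lt}\}$, and write $l=(b,b')$ for a line directed from $b$ to $b'$. Positivity of the remaining terms reads

$$\sum_{b,t}\big[\lambda_{bt}\hat d_{bt}+\theta(u_{bt}+v_{bt})\delta_{bt}\big]>\Pi,\tag{7}$$

where

$$\begin{aligned}\Pi={}&\max_{x\in\mathcal X}\sum_{i,t}c_{it}x_{it}+\sum_i\mu_{i1}p_{i0}\\&+\sum_{i,t}\big(\overline\kappa_{it}U_{it}-\underline\kappa_{it}L_{it}+\overline\mu_{it}RU_{it}+\underline\mu_{it}RD_{it}\big)\\&+\sum_t\sum_{l=(b,b')}\big[H_{lt}(u_{b't}-u_{bt})+H_{lt}(v_{bt}-v_{b't})\big].\end{aligned}\tag{8}$$

Unit and bus indices are omitted below when they are clear. Define

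$$\begin{gathered}\sigma_t=\min\{\overline\mu_t,\underline\mu_t\},\qquad S_t=\sigma_t+\sigma_{t+1},\\A_t=\overline\kappa_t+\mu_t^+,\qquad B_t=\underline\kappa_t+\mu_t^-,\\u'_t=u_t-\min\{u_t,v_t,0\},\qquad v'_t=v_t-\min\{u_t,v_t,0\}.\end{gathered}\tag{9}$$

All these numbers are nonnegative. Also $u'_t-v'_t=\lambda_t$ and $u'_t+v'_t\ge u_t+v_t$. We use only two consequences of (6):

$$\lambda_t=c_t+A_t-B_t-\mu_{t+1},\tag{10}$$
$$u'_t\le A_t+S_t\quad\text{or}\quad v'_t\le B_t+S_t.\tag{11}$$

Equation (10) is the difference of (6a) and (6b). If $\min\{u_t,v_t\}<0$, then $u'_t$ or $v'_t$ is zero and (11) holds. Otherwise, (6a) gives the first alternative when $\mu_{t+1}\ge0$, and (6b) gives the second when $\mu_{t+1}\le0$.

### C. Random Prices

A *random price system* consists of a filtration $(\mathcal F_t)$, numbers $\tau_{it}\ge0$, and $\mathcal F_t$-measurable variables

$$\Lambda_{bt}\in\mathbb R,\qquad\overline Q_{it},\ \underline Q_{it},\ \overline M_{it},\ \underline M_{it}\ge0,$$

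each taking finitely many values. With $M=\overline M-\underline M$ and $M_{T+1}=0$, they must satisfy the following for every bus, line, unit and period.

- **(P1)** $\mathbb E\Lambda_t=\lambda_t$ and $\mathbb E|\Lambda_t|\ge\theta(u_t+v_t)$.
- **(P2)** $\mathbb EH_{lt}(\Lambda_{b't}-\Lambda_{bt})\le H_{lt}(u_{b't}-u_{bt})+H_{lt}(v_{bt}-v_{b't})$.
- **(P3)** $\Lambda_t=c_t+\overline Q_t-\underline Q_t+M_t-\mathbb E[M_{t+1}\mid\mathcal F_t]$.
- **(P4)** $\mathbb E\overline Q_t=\overline\kappa_t$, $\ \mathbb E\underline Q_t=\underline\kappa_t$, $\ \mathbb E\overline M_t=\mu_t^++\tau_t$, $\ \mathbb E\underline M_t=\mu_t^-+\tau_t$.
- **(P5)** $\sum_t\Gamma_t\tau_t\le\sum_t\Gamma_t\sigma_t$.

*Lemma 2:* If a random price system exists, then (7) is false.

*Proof:* Let $d_{bt}=\hat d_{bt}+\delta_{bt}$ when $\Lambda_{bt}\ge0$, and $d_{bt}=\hat d_{bt}-\delta_{bt}$ otherwise. Run the given policy on this load. Its output trajectory lies in $\mathcal X$. By nonanticipativity, $p_t$ is $\mathcal F_t$-measurable.

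For each unit, (P3), the tower property and summation by parts give

$$\mathbb E\sum_t\Lambda_tp_t=\mu_1p_0+\mathbb E\sum_t\big[c_tp_t+(\overline Q_t-\underline Q_t)p_t+M_t(p_t-p_{t-1})\big].$$

By (1a), (1b) and (P4),

$$\mathbb E[(\overline Q_t-\underline Q_t)p_t]\le\overline\kappa_tU_t-\underline\kappa_tL_t,$$
$$\mathbb E[M_t(p_t-p_{t-1})]\le\overline\mu_tRU_t+\underline\mu_tRD_t+(\tau_t-\sigma_t)\Gamma_t.$$

The last terms have a nonpositive sum by (P5). By (1d),

$$\sum_b\Lambda_{bt}(Nf_t)_b\le\sum_{l=(b,b')}H_{lt}(\Lambda_{b't}-\Lambda_{bt}).$$

Multiply (1c) by $\Lambda_{bt}$, sum, and use these bounds and (P2). We obtain $\mathbb E\sum_{b,t}\Lambda_{bt}d_{bt}\le\Pi$. The left side equals $\sum_{b,t}(\lambda_{bt}\hat d_{bt}+\delta_{bt}\mathbb E|\Lambda_{bt}|)$, which by (P1) is at least the left side of (7). ■

Both constructions obtain (P3) and (P4) in the same way. Given $\Lambda_t$ with mean $\lambda_t$ and $M_{t+1}$ with mean $\mu_{t+1}$, put

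$$W_t=\Lambda_t-c_t+\mathbb E[M_{t+1}\mid\mathcal F_t].\tag{12}$$

By (10), $\mathbb EW_t=A_t-B_t$. Suppose that $\tau_t\ge0$ satisfies $\mathbb EW_t^+\le A_t+\tau_t$. Define

$$\overline V_t=W_t^++e_t,\qquad\underline V_t=W_t^-+e_t,\qquad e_t=A_t+\tau_t-\mathbb EW_t^+.\tag{13}$$

The variables $\overline V_t$ and $\underline V_t$ are nonnegative, with means $A_t+\tau_t$ and $B_t+\tau_t$. Choose $\mathcal F_t$-measurable $\overline M_t\in[0,\overline V_t]$ and $\underline M_t\in[0,\underline V_t]$ with the means in (P4). Constant multiples of $\overline V_t$ and $\underline V_t$ are one such choice. Then $\overline Q_t=\overline V_t-\overline M_t$ and $\underline Q_t=\underline V_t-\underline M_t$ complete (P3) and (P4).

*Lemma 3:* On a single bus, under Assumption 1, a random price system exists for $\theta=1/2$.

*Proof:* The construction is in Appendix A. ■

*Lemma 4:* On every transport network, under Assumption 1, a random price system exists for $\theta=2\sqrt3-3$.

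*Proof:* The construction is in Appendix B. ■

Lemmas 2–4 contradict (7), which proves Theorem 1.

### D. Operation Costs and Line Flows

Property (5) transfers further requirements from the given policy to the PF policy. Write $\delta_t=\sum_b\delta_{bt}$.

*Corollary 1:* Under the hypotheses of Theorem 1, let $p^{\rm NA}$ be the given policy. One PF policy securing $\mathcal D(\theta)$ satisfies

$$\sup_{d\in\mathcal D(\theta)}J(p^{\rm PF}(d))\le\sup_{d\in\mathcal D(1)}J(p^{\rm NA}(d))+2\theta\sum_t\ell_t\delta_t\tag{14}$$

simultaneously for all $\ell_t\ge0$ and all convex functions $J$ on the box (1a) with $|J(p)-J(p')|\le\sum_t\ell_t\|p_t-p'_t\|_1$.

*Proof:* Subtracting (4d) from (4c) and summing over buses gives $\sum_i(\overline p_{it}-\underline p_{it})=2\theta\delta_t$. Both $p^{\rm PF}_t$ and $x_t^*$ lie in the envelope, so $\|p_t^{\rm PF}-x_t^*\|_1\le2\theta\delta_t$. By convexity, $J(x^*)$ is at most the supremum on the right of (14). ■

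The quantity $2\theta\delta_t$ is the total upward and downward reserve. For convex nondecreasing fuel costs, the excess in (14) is thus at most the highest marginal cost for each megawatt of reserve in each period. Commitment costs are unchanged.

We now return to the model of [1]. It secures intervals $[\underline s'_t,\overline s'_t]$ for the total error, where $\underline s'_t<0<\overline s'_t$. It also reserves a fixed margin on each line for the nodal errors.

*Corollary 2:* Consider the model of [1] with units that satisfy the condition in Remark 1, and fix a commitment. Stretch each error interval about its midpoint by a factor $\alpha$. Suppose that a nonanticipative policy driven by the total errors secures the stretched intervals, including the line limits with the same margins.

1) If $\alpha=2$, then constraints (13)–(18), (22) and (24) of [1] are feasible on any DC network once the limit of line $l$ in period $t$ is raised by $\max_b|K_l^b|\,(\overline s'_t-\underline s'_t)$.
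2) If $\alpha=1+2/\sqrt3$ and the network is radial, they are feasible with no limit raised.

*Proof:* With the margins fixed, the line constraints of [1] are two-sided bounds on $\sum_bK_l^b\sum_{i\in\mathcal G_b}p_{it}$. For 1), apply Corollary 1 on a single bus, taking for $J$ each of these sums and its negative. For 2), the same bounds have the form (1c) and (1d) when the total error is placed at the reference bus, so Theorem 1 applies. In both cases, take the outputs at zero error as set points. The output changes at the two interval endpoints give the reserves. ■

## IV. CASE STUDIES

The following cases are solved analytically. Outputs and loads may be measured relative to a fixed schedule, so negative values are allowed.

### A. Sharpness of the Factor Two

**Theorem 2:** For every integer $n\ge2$, there is a single-bus instance with four units and time-invariant ramp limits that has two properties. A nonanticipative policy secures $\mathcal D(1)$. Any nonanticipative policy that is affine in the whole load history and secures $\mathcal D(\theta)$ has

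$$\theta\le\frac12+\frac2{\sqrt n}+\frac2n.$$

*Proof:* Let $T=n^2$, $\hat d=0$ and $R=n/2+2\sqrt n$. Let $\delta_t=1$ in the periods $t=kn$, $k=1,\dots,n$, and $\delta_t=0$ otherwise. The units are listed in Table I, and all start at zero.

**TABLE I. UNIT DATA FOR THEOREM 2**

| Unit | Output range | Permitted increment |
|---|---|---|
| 1 | $[0,R]$ | $[0,2R]$ |
| 2 | $[-R,0]$ | $[-2R,0]$ |
| 3 | $[-R-1,R+1]$ | $[-2/n,2/n]$ |
| 4 | $\{0\}$ if $t=kn$, otherwise $[-1,1]$ | $[-2,2]$ |

*Step 1: A policy securing $\mathcal D(1)$.* Put $d_0=0$. After period $(k-1)n$, choose a target $y_k\in[-1,1]$. During the next $n$ periods, unit 3 moves at constant speed by a total of $y_k-d_{(k-1)n}$. Before period $kn$, units 1 and 2 hold their outputs, and unit 4 cancels the sum of the other three, which lies in $[-1,1]$. In period $kn$, unit 1 rises by $\Delta_1=(d_{kn}-y_k)^+$ and unit 2 falls by $\Delta_2=(y_k-d_{kn})^+$. All constraints hold provided $p_{1T}\le R$ and $-p_{2T}\le R$.

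We select the targets by Blackwell's approachability rule [18]. Let

$$\alpha_k=(p_{1,kn}-k/2)^+,\qquad\beta_k=(-p_{2,kn}-k/2)^+.$$

Write $\alpha,\beta$ for $\alpha_{k-1},\beta_{k-1}$. Take $y_k=(\alpha-\beta)/(\alpha+\beta)$, or $y_k=0$ if both vanish. Then

$$\alpha(1-y_k)=\beta(1+y_k)\le(\alpha+\beta)/2.$$

At most one of $\Delta_1\le1-y_k$ and $\Delta_2\le1+y_k$ is nonzero, so $\alpha\Delta_1+\beta\Delta_2\le(\alpha+\beta)/2$. Hence

$$\alpha_k^2+\beta_k^2\le(\alpha+\Delta_1-\tfrac12)^2+(\beta+\Delta_2-\tfrac12)^2\le\alpha^2+\beta^2+\tfrac52.$$

It follows that $\alpha_n,\beta_n\le2\sqrt n$, as required.

*Step 2: Affine policies.* Let $\theta>0$. Write the increment of unit 1 in period $t$ as $\gamma_{t0}+\sum_{k\ge1}\gamma_{tk}d_{kn}$. It is nonnegative on $\mathcal D(\theta)$, so $\gamma_{t0}\ge\theta\sum_{k\ge1}|\gamma_{tk}|$. Maximizing the final output gives

$$R\ge\theta\sum_{k\ge1}\Big(\sum_t|\gamma_{tk}|+\Big|\sum_t\gamma_{tk}\Big|\Big)\ge2\theta\sum_{k\ge1}|\gamma_{kn,k}|.$$

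By nonanticipativity, $\gamma_{kn,k}$ is the coefficient of $d_{kn}$ in $p_{1,kn}$. The same bound holds for unit 2. The corresponding coefficient of unit 3 has magnitude at most $2/(n\theta)$, and that of unit 4 is zero. For each $k$ the four coefficients sum to one. Thus $2R\ge2\theta n-4$, which is the claim. ■

*Remark 2:* The instance can be written with standard generator data. Add $R(T-t)$ to unit 1, $Rt$ to unit 2, constants to units 3 and 4 while they are on, and the same amounts to the load. Units 1 and 2 can then be given the constant range $[0,RT]$ and ramp limits $\pm R$. The bound $p_{1T}\le R$ becomes a shut-down ramp limit. The bound $-p_{2T}\le R$ is enforced by letting unit 2 alone serve the load $RT$ in one extra period. The worst case is thus a handover between two units that ramp in opposite directions at nearly full speed.

### B. Meshed Networks With Exact Line Limits

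In this subsection, flows obey the DC power flow equations with positive susceptances.

**Theorem 3:** Take any connected DC network with a cycle through at least three buses, and any $\varepsilon>0$. There is a two-period instance on this network with three units, time-invariant ramp limits, positive line limits and one uncertain load, for which the following holds. A nonanticipative policy secures $\mathcal D(1)$, but no policy depending only on the current load secures $\mathcal D(\theta)$ for $\theta>3\varepsilon/2$.

*Proof:* Let line $l=(1,2)$ lie on the cycle, and take a third bus $0$ of the cycle as reference. Let $\phi$ be the angles caused by a unit transfer from bus 1 to bus 2. By reciprocity, $K_l^b$ is the susceptance of $l$ times $\phi_b-\phi_0$.

The function $\phi$ is harmonic away from buses 1 and 2. Bus 0 is joined to each of them by a path avoiding the other. The maximum principle gives $\phi_1>\phi_0>\phi_2$. Hence $k_1=K_l^1$ and $k_2=-K_l^2$ are positive.

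Place unit $j$ at bus $j$ for $j=0,1,2$. Put $z_{jt}=k_jp_{jt}$ for $j=1,2$, so that line $l$ carries $z_{1t}-z_{2t}$. Give this line the limits $\pm\varepsilon$, and make all other line limits nonbinding. Let $\delta=1/k_1+1/k_2$. The remaining data are:

- $z_1$ has range $[-1,1]$, initial value $1$ and increments in $[-2,0]$.
- $z_2$ has range $[-1,1]$, initial value $-1$ and increments in $[0,2]$.
- Unit 0 has output zero through period 1, range $[-\delta,\delta]$ in period 2, and increments in $[-\delta,\delta]$.
- The only load is at bus 0, with $d_1\in[-\delta,\delta]$ and $d_2=0$.

The policy $z_{1t}=z_{2t}=d_1/\delta$ for $t=1,2$, with $p_{02}=-d_1$, secures $\mathcal D(1)$.

Under any feasible policy, $d_1/\delta$ is a weighted average of $z_{11}$ and $z_{21}$, so it is within $\varepsilon$ of both. If the policy depends only on the current load, $z_{12}$ and $z_{22}$ are constants. The load $d_1=-\theta\delta$ forces $z_{12}\le-\theta+\varepsilon$, and $d_1=\theta\delta$ forces $z_{22}\ge\theta-\varepsilon$. The line limit in period 2 gives $2\theta-2\varepsilon\le\varepsilon$. ■

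Together with Theorem 1, this classifies connected DC networks without parallel lines. Under Assumption 1, PF policies have a positive guarantee with exact line limits if and only if the network is radial.

### C. The Cost Term and the Ramp Assumption

The additive term in (14) cannot be reduced. On a single bus, let $d_1\in[0,2]$ and $d_2=2$. Unit 1 starts at $2$ and has range $[0,2]$, increments in $[-2,0]$ and marginal cost 1. Unit 2 is available only in period 2, with range $[0,2]$, nonbinding ramp limits and marginal cost 2. The policy $p_{11}=p_{12}=d_1$ always costs 4. A PF policy on $\mathcal D(\theta)$ must have $p_{12}\le1-\theta$. Its worst-case cost is therefore at least

$$(1+\theta)+(1-\theta)+2(1+\theta)=4+2\theta.$$

This equals the right side of (14), since $\ell_1=\delta_1=1$ and $\delta_2=0$.

Assumption 1 cannot be dropped. Let $d_1\in[-1,1]$ and $d_2=0$. Let unit 1 move freely in period 1 but have zero ramp limits in period 2. Let unit 2 be flexible and available only in period 2. The policy $p_{11}=p_{12}=-p_{22}=d_1$ secures $\mathcal D(1)$. Under a PF policy, $p_{12}$ is constant and must equal $d_1$, which forces $\theta=0$.

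## V. CONCLUSION AND DISCUSSION

For box uncertainty on a single bus with nonshrinking ramp windows, the worst-case loss of participation factors is exactly a factor of two in the securable interval widths. Giving an affine policy memory does not improve this constant. On radial and transport networks, the loss is at most $1+2/\sqrt3$. On meshed DC networks, the guarantee for a scalar error holds with a bounded overload, and it fails if no overload is allowed.

These results give infeasibility of the compact MILP a physical meaning. On a single bus, if participation factors cannot secure the required intervals under a commitment, then no nonanticipative dispatch can secure intervals twice as wide under that commitment.

Several questions remain. The best fraction for transport networks lies between $2\sqrt3-3$ and $1/2$, and we have not determined it. The cost comparison concerns worst-case costs, so it does not bound the gap in the distributionally robust expected cost minimized in [1]. Storage, adaptive commitment and uncertainty sets that couple different periods are outside the model.

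## APPENDIX A
## PROOF OF LEMMA 3

There are no lines, so (P2) is vacuous.

*Step 1: Marginal laws.* For each period we choose $q\in[1/4,3/4]$ and $h\ge0$ with

$$\begin{gathered}(2q-1)\lambda+2h=\tfrac12(u'+v'),\\h\le\min\{1-q,\tfrac9{16}\}\,u',\qquad h\le\min\{q,\tfrac9{16}\}\,v'.\end{gathered}\tag{15}$$

If $u'\ge v'$, let $r=\min\{u'/v',2\}$, with $r=2$ when $v'=0$. Take

$$q=\frac{1+r}4,\qquad h=\frac{r(3-r)}4\,v'.$$

The equality in (15) follows by substitution in the two cases $u'=rv'$ and $r=2$. The inequalities follow from $h=(1-q)rv'\le(1-q)u'$, from $r(3-r)\le9/4$, and from $r(3-r)\le1+r$. If $u'<v'$, exchange $u'$ and $v'$ and replace $q$ by $1-q$.

Either alternative in (11), combined with (15), gives for every unit

$$h_t\le(1-q_t)A_t+q_tB_t+\tfrac9{16}S_t.\tag{16}$$

*Step 2: The price process.* For $t<T$, let

$$\varepsilon_t=\min\Big\{\frac14,\ \frac{h_t}{2h_{t+1}}\Big\},$$

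with $\varepsilon_t=1/4$ if $h_{t+1}=0$. Let $(Y_t)$ be a Markov chain with

$$Y_t\in\Big\{\frac1{q_t},\,-\frac1{1-q_t}\Big\},\qquad\mathbb EY_1=0,\qquad\mathbb E[Y_{t+1}\mid Y_t]=-\varepsilon_tY_t.$$

The chain exists because $|\varepsilon_tY_t|\le1$, so the prescribed conditional mean lies between the two values of $Y_{t+1}$. Every $Y_t$ has mean zero. Hence $\mathbb P(Y_t>0)=q_t$ and $\mathbb EY_t^+=\mathbb EY_t^-=1$.

Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$, and set $\Lambda_t=\lambda_t+h_tY_t$. Then $\mathbb E\Lambda_t=\lambda_t$ and

$$\mathbb E|\Lambda_t|\ge\mathbb E[\Lambda_t\operatorname{sign}Y_t]=(2q_t-1)\lambda_t+2h_t\ge\tfrac12(u_t+v_t).$$

This is (P1).

*Step 3: A splitting fact.* Let $V\ge0$ be a random variable and let $0\le m\le\mathbb EV$. Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\le3/4$ and $\chi=\operatorname{Cov}(V,I_{\mathcal E})\ge0$. We claim that there are $\alpha,\beta\in[0,1]$ for which $Z=(\alpha I_{\mathcal E}+\beta I_{\mathcal E^c})V$ satisfies

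$$\mathbb EZ=m,\qquad\min\{m/4,\chi\}\le\operatorname{Cov}(Z,I_{\mathcal E})\le\chi.\tag{17}$$

The pairs $(\alpha,\beta)$ with $\mathbb EZ=m$ form a convex set, so their covariances form an interval. A pair with $\alpha=\beta$ gives a covariance at most $\chi$. Taking $\alpha$ as large as possible gives

$$\min\{m,\mathbb E[VI_{\mathcal E}]\}-m\,\mathbb P(\mathcal E)\ge\min\{m/4,\chi\}.$$

The interval therefore meets the range in (17).

*Step 4: Multipliers of one unit.* We construct the multipliers backward in time, maintaining

$$\mathbb E[M_{t+1}\mid\mathcal F_t]=\mu_{t+1}-g_tY_t,\qquad0\le g_t\le h_t/2.\tag{18}$$

This holds at $t=T$ with $g_T=0$. Suppose it holds at $t$, and put $n_t=h_t-g_t\in[h_t/2,h_t]$. By (10) and (12),

$$W_t=A_t-B_t+n_tY_t.$$

Define

$$\tau_t=\big(n_t-(1-q_t)A_t-q_tB_t\big)^+.\tag{19}$$

Since $Y_t$ has two values and $n_t\ge0$,

$$\mathbb EW_t^+=\max\{0,\ A_t-B_t,\ q_t(A_t-B_t)+n_t\}\le A_t+\tau_t.$$

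Thus (13) applies. If $t=1$, take $\overline M_1$ and $\underline M_1$ to be constant multiples of $\overline V_1$ and $\underline V_1$.

Let $t\ge2$. The variables $\overline V_t$ and $\underline V_t$ are, respectively, nondecreasing and nonincreasing functions of the two-valued variable $Y_t$. Their difference is $W_t$. Therefore

$$\overline V_t=\mathbb E\overline V_t+\overline nY_t,\qquad\underline V_t=\mathbb E\underline V_t-\underline nY_t,$$

with $\overline n,\underline n\ge0$ and $\overline n+\underline n=n_t$.

Let $\mathcal E=\{Y_{t-1}<0\}$. Both $\mathcal E$ and its complement have probability at most $3/4$. Moreover, $\operatorname{Cov}(Y_{t-1},I_{\mathcal E})=-1$ and $\operatorname{Cov}(Y_t,I_{\mathcal E})=\varepsilon_{t-1}$. Apply Step 3 twice:

- Obtain $\overline M_t$ from $\overline V_t$ and $\mathcal E$, with $m=\mu_t^++\tau_t$ and $\chi=\varepsilon_{t-1}\overline n$.
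- Obtain $\underline M_t$ from $\underline V_t$ and $\mathcal E^c$, with $m=\mu_t^-+\tau_t$ and $\chi=\varepsilon_{t-1}\underline n$.

This gives (P3) and (P4) at $t$.

The variable $M_t$ depends only on $(Y_{t-1},Y_t)$. By the Markov property, $\mathbb E[M_t\mid\mathcal F_{t-1}]$ is a function of $Y_{t-1}$. It therefore equals $\mu_t-g_{t-1}Y_{t-1}$, where

$$g_{t-1}=\operatorname{Cov}(M_t,I_{\mathcal E})=\operatorname{Cov}(\overline M_t,I_{\mathcal E})+\operatorname{Cov}(\underline M_t,I_{\mathcal E^c}).$$

Adding the two instances of (17) yields

$$\min\{\tau_t/4,\ \varepsilon_{t-1}n_t\}\le g_{t-1}\le\varepsilon_{t-1}n_t\le h_{t-1}/2.$$

This proves (18) at $t-1$.

If $\varepsilon_{t-1}=1/4$, then $\varepsilon_{t-1}n_t\ge\tau_t/4$ by (19). Otherwise $\varepsilon_{t-1}n_t\ge h_{t-1}/4$, because $n_t\ge h_t/2$. In both cases,

$$g_{t-1}\ge\tfrac14\min\{\tau_t,h_{t-1}\}.\tag{20}$$

*Step 5: Verification of (P5).* Write $\tau_t=z_t+y_t$ with $z_t=\min\{\tau_t,\frac9{16}\sigma_t\}$. Let $k_t=\min\{h_t,\frac9{16}\sigma_{t+1}\}$. By (16) and (19),

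$$\tau_t\le h_t-g_t,\qquad\tau_t\le\big(\tfrac9{16}(\sigma_t+\sigma_{t+1})-g_t\big)^+.$$

Hence $y_t\le(k_t-g_t)^+$, and in particular $y_T=0$.

For $t<T$, (20) gives $g_t\ge\frac14\min\{z_{t+1},k_t\}$. Both $z_{t+1}$ and $k_t$ are at most $\frac9{16}\sigma_{t+1}$. Therefore

$$z_{t+1}+y_t\le\max\{z_{t+1},k_t\}+\tfrac34\min\{z_{t+1},k_t\}\le\tfrac{63}{64}\sigma_{t+1}.$$

Also $z_1\le\sigma_1$. Assumption 1 now gives

$$\sum_t\Gamma_t\tau_t\le\Gamma_1z_1+\sum_{t<T}\Gamma_{t+1}(z_{t+1}+y_t)\le\sum_t\Gamma_t\sigma_t.$$

This is (P5). ■

## APPENDIX B
## PROOF OF LEMMA 4

Throughout this appendix, $\theta=2\sqrt3-3$.

*Step 1: The price process.* For real $u,v$, define $u',v'$ as in (9), and let $m=\max\{u',v'\}$. For $\omega\in[0,1]$, put $\Psi_\omega(u,v)=0$ if $m=0$. Otherwise put

$$\Psi_\omega(u,v)=\begin{cases}u',&\omega<u'/(2m),\\-v',&\omega>1-v'/(2m),\\u'-v',&\text{otherwise.}\end{cases}\tag{21}$$

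Let $\omega_1,\dots,\omega_T$ be independent and uniform on $[0,1]$, and let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$. Set $\Lambda_{bt}=\Psi_{\omega_t}(u_{bt},v_{bt})$, using the same $\omega_t$ at all buses.

The variable $X=\Lambda-\lambda$ is zero if $m=0$. Otherwise it equals $v'$ with probability $u'/(2m)\le1/2$, equals $-u'$ with probability $v'/(2m)\le1/2$, and is zero elsewhere. Thus

$$\mathbb EX^+=\mathbb EX^-=\tfrac12\min\{u',v'\},\tag{22}$$

and $\mathbb E\Lambda=\lambda$.

If $u'\ge v'$ and $u'>0$, then $\mathbb E\Lambda^-=v'^2/(2u')$. Consequently

$$\mathbb E|\Lambda|-\theta(u'+v')=u'-v'+\frac{v'^2}{u'}-\theta(u'+v')=\frac{\big(v'-(\sqrt3-1)u'\big)^2}{u'}\ge0.$$

The case $v'>u'$ is symmetric, and the case $m=0$ is immediate. Since $u'+v'\ge u+v$, (P1) holds.

*Step 2: Lines.* For fixed $\omega$, the function $\Psi_\omega$ is nondecreasing in $u$. To see this, note that as $u$ grows, $u'$ does not decrease and $v'$ does not increase. Hence none of the three values $-v'\le u'-v'\le u'$ decreases, and neither threshold in (21) decreases. Points with $m=0$ cause no exception, since $\Psi_\omega=u'-v'$ whenever $u'v'=0$. In the same way, $\Psi_\omega$ is nonincreasing in $v$.

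For $l=(b,b')$, write $\Lambda_{b'}-\Lambda_b=Z_1+Z_2$, where

$$Z_1=\Psi_\omega(u_{b'},v_{b'})-\Psi_\omega(u_b,v_{b'}),\qquad Z_2=\Psi_\omega(u_b,v_{b'})-\Psi_\omega(u_b,v_b).$$

Neither $Z_1$ nor $Z_2$ changes sign with $\omega$. Their means are $u_{b'}-u_b$ and $v_b-v_{b'}$. The function $H_{lt}$ is subadditive and is linear on each half-line. Therefore

$$\mathbb EH_{lt}(Z_1+Z_2)\le H_{lt}(\mathbb EZ_1)+H_{lt}(\mathbb EZ_2),$$

which is (P2).

*Step 3: Units.* Take $\tau_t=S_t/2$. Assumption 1 gives (P5), since

$$\sum_t\Gamma_t\,\frac{\sigma_t+\sigma_{t+1}}2\le\sum_t\Gamma_t\sigma_t.$$

We construct $M_t$ backward in time as a function of $\omega_t$ alone. Then $\mathbb E[M_{t+1}\mid\mathcal F_t]=\mu_{t+1}$. Dropping the index $t$, we have $W=A-B+X$.

If $A\le B$, then $W$ can be positive only in the first case of (21). Together with (22), this gives

$$\mathbb EW^+\le\tfrac12\min\{(A-B+v')^+,\ u'\}\le\tfrac12(A+S)\le A+\tau,$$

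where the middle inequality follows from (11). If $A>B$, the same reasoning gives

$$\mathbb EW^-\le\tfrac12\min\{(B-A+u')^+,\ v'\}\le\tfrac12(B+S)\le B+\tau.$$

Since $\mathbb EW=A-B$, this again means $\mathbb EW^+\le A+\tau$.

Thus (13) applies in both cases. Taking $\overline M_t$ and $\underline M_t$ to be constant multiples of $\overline V_t$ and $\underline V_t$ gives (P3) and (P4), with $M_t$ a function of $\omega_t$ alone. ■
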